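# Tight Worst-Case Limits on Estimating Power Injections from Voltage Magnitudes and Power Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—When bus power factors are known, voltage magnitudes can determine the complex power injections without phase angle data. This paper determines how strongly that inversion can amplify measurement errors, and how much added sensors help. We consider single-phase, shunt-free networks with $n$ PQ buses, bounded admittances, voltages near nominal, and bounded angle variation across lines and along paths. The line ratios $\rho=r/x$ and bus ratios $k=q/p$ range over fixed intervals of lengths $\Delta\rho,\Delta k>0$, with $\rho_{\min}+k_{\min}>0$. With $m<n$ angle sensors placed optimally for the operating point, the worst-case first-order amplification in the maximum norm is

$$
\Theta\big(\gamma^{\,n/(m+1)}\big),\qquad 
\gamma^2=1+\frac{\Delta\rho\,\Delta k}{(\rho_{\min}+k_{\min})(\rho_{\max}+k_{\max})}.
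$$

The upper bound covers meshed networks. The lower bound is attained by radial networks, holds for exact AC solutions, and applies to any $m$ continuous scalar sensors. Bounded worst-case amplification therefore requires a number of sensors linear in $n$. Without added sensors, the worst case is polynomial in $n$ if and only if $\Delta k$ shrinks as $O(\log n/n)$.

**Index Terms**—Voltage sensitivity matrix, phaseless observability, conditioning, sensor placement, spanning forests

## I. Introduction

Voltage sensitivity matrices describe how a power network responds to changes in its injections. Inverting them is attractive in distribution systems, where voltage magnitudes are widely metered and phase angles are not. The difficulty is that $n$ magnitudes must account for $2n$ active and reactive injections.

Talkington, Turizo, Grijalva, Fernandez, and Molzahn [1] closed this gap with the bus power factors. If $\Delta\boldsymbol q=\mathbf K\Delta\boldsymbol p$ for a known $\mathbf K=\operatorname{diag}(k_i)$, then

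$$
\Delta\boldsymbol v=\mathbf S_\dagger\Delta\boldsymbol p,\qquad 
\mathbf S_\dagger\triangleq\mathbf S^v_p+\mathbf S^v_q\mathbf K,
$$

where $\mathbf S^v_p,\mathbf S^v_q$ are blocks of the inverse power flow Jacobian. They proved that $\mathbf S_\dagger$ is invertible when the spread $\Delta k=k_{\max}-k_{\min}$ is small enough. They named the well-conditioned case *phaseless observability*, asked whether their bound can be tightened, and suggested applications to placing phasor measurement units (PMUs). Their conditions concern invertibility. They leave open how large $\mathbf S_\dagger^{-1}$ can be, and how many PMUs are needed when it is large.

Related work recovers angles when both power injections are metered [2] and gives generic identifiability conditions for unmetered loads [3]. Error bounds for angle estimation take an observability margin as an input [4], and PMU placement has been optimized for a given feeder [5]. The closest lower bounds we know are those of Khanpour and Talkington [6], who show that separators and corridors force linear and quadratic condition numbers for the DC susceptance matrix. We know of no earlier exponential lower bound for $\mathbf S_\dagger^{-1}$, or tight tradeoff with the number of sensors.

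Our upper bound rests on a hitting time estimate for a nonreversible Markov chain. Avena and Gaudillière [7] showed that the roots of a random spanning forest form a well-distributed target set, and we use their forest distribution. The accompanying averaging argument is that of volume sampling [8]. Hitting times of a single vertex are bounded by joining trees in [9], and through an asymmetry parameter in [10]. The new step here is a bound for $m$ targets that is sharp up to a constant, uniformly in $m$ and $n$.

Under the assumptions of Section II, the paper makes three contributions:

1. It constructs radial networks in which two AC solutions have loads that differ by a constant, magnitudes that differ by $O(\gamma^{-n/(m+1)})$, and identical readings on any $m$ prescribed continuous sensors.
2. It proves a matching first-order upper bound for every topology, using $m$ angle sensors.
3. It derives the worst-case number of sensors needed for a given accuracy, and the largest order of $\Delta k$ compatible with polynomial amplification.

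Section III analyzes the sensitivities and Section IV proves the main bounds. Sections V and VI give consequences and examples.

## II. Preliminaries

### A. Network and Data Assumptions

The network is a connected simple graph with slack bus $0$ and PQ buses $\mathcal N=\{1,\dots,n\}$. Bus $i$ has voltage $v_ie^{\imath\theta_i}$, where $\imath=\sqrt{-1}$, $v_0=1$, and $\theta_0=0$. Line $\{i,j\}$ has series impedance $e^{\imath\psi_{ij}}/y_{ij}$, and there are no shunts. With $\theta_{ij}\triangleq\theta_i-\theta_j$,

$$
p_i+\imath q_i=\sum_{j\sim i}y_{ij}e^{\imath\psi_{ij}}\big(v_i^2-v_iv_je^{\imath\theta_{ij}}\big). \tag{1}
$$

The estimator knows the network and the power factor angles $\varphi_i$, where $k_i=\tan\varphi_i$. The $r/x$ ratio of a line is $\rho=\cot\psi$.

Fix parameters $0<\psi_-<\psi_+\le\pi/2$, $-\pi/2<\varphi_-<\varphi_+<\pi/2$, $Y\ge3$, and $\bar\theta,\tau>0$ such that

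$$
\beta\triangleq\bar\theta+\max\{|\psi_+-\varphi_-|,\,|\psi_--\varphi_+|\}<\pi/2 .
$$

Such a $\bar\theta$ exists exactly when $\rho_{\min}+k_{\min}>0$. This includes all ranges of lagging power factors on lossy lines.

**Assumption 1.** Every line has $\psi_{ij}\in[\psi_-,\psi_+]$ and $y_{ij}\ge1$. Every PQ bus has $\varphi_i\in[\varphi_-,\varphi_+]$ and $\sum_{j\sim i}y_{ij}\le Y$.

**Assumption 2.** The state satisfies $\boldsymbol q=\mathbf K\boldsymbol p$ and $v_i\in[0.9,1.1]$. Every line has $|\theta_{ij}|\le\bar\theta$, and the sum of $|\theta_{ij}|$ along any simple path is at most $\tau$.

Networks and states satisfying these assumptions are called *admissible*. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. The norm $\|\cdot\|$ is the maximum norm, or the matrix norm it induces.

Let $\Delta\psi$ and $\Delta\varphi$ be the lengths of the two angle intervals. Our bounds are governed by the cross-ratio

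$$
\gamma^2\triangleq\frac{\cos(\psi_+-\varphi_+)\cos(\psi_--\varphi_-)}{\cos(\psi_+-\varphi_-)\cos(\psi_--\varphi_+)}
=1+\frac{\sin\Delta\psi\,\sin\Delta\varphi}{\cos(\psi_+-\varphi_-)\cos(\psi_--\varphi_+)}, \tag{2}
$$

with $\gamma>1$. Substituting $\cos(\psi-\varphi)=(\rho+k)\sin\psi\cos\varphi$ gives the form in the abstract.

### B. Error Amplification

Let $\mathbf J$ be the Jacobian of (1) at an admissible state. A perturbation $(\Delta\boldsymbol\theta,\Delta\boldsymbol v)$ is *consistent* if its image $(\Delta\boldsymbol p,\Delta\boldsymbol q)$ under $\mathbf J$ satisfies $\Delta\boldsymbol q=\mathbf K\Delta\boldsymbol p$. Suppose that all magnitudes are measured, along with the angles at the buses in $U\subseteq\mathcal N$. Define

$$
\Lambda(U)\triangleq\sup\frac{\|\Delta\boldsymbol p\|}{\max\{\|\Delta\boldsymbol v\|,\|\Delta\boldsymbol\theta_U\|\}},
$$

where the supremum is over nonzero consistent perturbations. When $\mathbf J$ is invertible, $\Lambda(\emptyset)=\|\mathbf S_\dagger^{-1}\|$.

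In the linearized model with measurement errors at most $\varepsilon$, any consistent estimate that fits the data has error at most $2\varepsilon\Lambda(U)$. No estimator can guarantee less than $\varepsilon\Lambda(U)$.

For $0\le m<n$, the quantity of interest is

$$
\Lambda^\star(n,m)\triangleq\sup\ \min_{|U|\le m}\Lambda(U),
$$

with the supremum over admissible networks and states. Throughout, $\ell\triangleq n/(m+1)$.

## III. Analysis of Voltage Sensitivities

### A. Relating Amplification to Exit Times

Define

$$
f_i\triangleq\sum_{j\sim i}y_{ij}\big[v_j\sin(\psi_{ij}-\varphi_i+\theta_{ij})-v_i\sin(\psi_{ij}-\varphi_i)\big].
$$

By (1), $f_i=(k_ip_i-q_i)\cos\varphi_i/v_i$. The power factor constraints are therefore $\boldsymbol f=\boldsymbol 0$, and a perturbation is consistent exactly when

$$
\mathbf W\Delta\boldsymbol\theta=-\frac{\partial\boldsymbol f}{\partial\boldsymbol v}\Delta\boldsymbol v. \tag{3}
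$$

Here $(\mathbf W\boldsymbol x)_i=\sum_{j\sim i}w_{ij}(x_i-x_j)$ with $x_0=0$, and

$$
w_{ij}\triangleq y_{ij}v_j\cos(\psi_{ij}-\varphi_i+\theta_{ij})\ \ge\ w_0\triangleq0.9\cos\beta .
$$

Thus $\mathbf W$ is a grounded directed Laplacian, a structure familiar from lossy oscillator models [11].

Consider the continuous-time Markov chain that jumps from $i$ to $j$ at rate $w_{ij}$ and stops at the slack. We use the following standard facts. For $A\subseteq\mathcal N$, the principal submatrix $\mathbf W_A$ has an inverse $\mathbf G^A$. The entry $G^A_{ij}$ is the expected time spent at $j$ before leaving $A$, starting from $i$. It is at most $G^A_{jj}$ and is nondecreasing in $A$. The expected exit times are $\boldsymbol h^A\triangleq\mathbf G^A\boldsymbol 1$, extended by zero outside $A$.

**Lemma 1.** *For every $U\subseteq\mathcal N$, $\ \Lambda(U)\le10Y\big(1+Y\|\boldsymbol h^{\mathcal N\setminus U}\|\big)$.*

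*Proof.* Put $A=\mathcal N\setminus U$. On $A$, the solution of (3) is an average of its values on $U\cup\{0\}$, plus $\mathbf G^A$ applied to the right side. Since $\|\partial\boldsymbol f/\partial\boldsymbol v\|\le2Y$,

$$
\|\Delta\boldsymbol\theta\|\le\|\Delta\boldsymbol\theta_U\|+2Y\|\boldsymbol h^A\|\,\|\Delta\boldsymbol v\|.
$$

Differentiating (1) gives $\|\Delta\boldsymbol p\|\le5Y(\|\Delta\boldsymbol\theta\|+\|\Delta\boldsymbol v\|)$, and the claim follows. ∎

The next lemma shows that $\gamma$ limits the drift of the chain along any path.

**Lemma 2.** *Let $\kappa\triangleq\frac{11}{9}e^{2\tau\tan\beta}\sec\beta$. Every simple path $i_0,\dots,i_d$ of PQ buses satisfies*

$$
\prod_{t=1}^d\frac{w_{i_{t-1}i_t}}{w_{i_ti_{t-1}}}\le\kappa\gamma^d .
$$

*Proof.* The admittances cancel, and the magnitudes telescope to $v_{i_d}/v_{i_0}\le11/9$. The function $\log\cos$ is $(\tan\beta)$-Lipschitz on $[-\beta,\beta]$. Deleting the angles $\theta_{ij}$ from the cosines therefore changes the product by a factor of at most $e^{2\tau\tan\beta}$.

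Put $H(\psi,\varphi)=\log\cos(\psi-\varphi)$, and let $\psi_t$ be the impedance angle of the $t$-th line. The logarithm of the remaining product is

$$
\sum_{t=1}^d\big[H(\psi_t,\varphi_{i_{t-1}})-H(\psi_t,\varphi_{i_t})\big].
$$

Let $\bar H(\varphi)=\frac12[H(\psi_-,\varphi)+H(\psi_+,\varphi)]$. Since $\partial_\varphi H=\tan(\psi-\varphi)$ increases with $\psi$,

$$
|\partial_\varphi(H-\bar H)|\le\tfrac12\big[\tan(\psi_+-\varphi)-\tan(\psi_--\varphi)\big].
$$

The right side integrates to $\log\gamma$ over $[\varphi_-,\varphi_+]$. Hence the $t$-th summand is at most $\log\gamma+\bar H(\varphi_{i_{t-1}})-\bar H(\varphi_{i_t})$. The $\bar H$ terms telescope to at most $\log\sec\beta$. ∎

### B. Sensitivities of an Alternating Feeder

A *line feeder* has buses $1,\dots,L$, with a line of unit admittance magnitude and impedance angle $\psi_i$ between buses $i-1$ and $i$. It is *alternating* if $L$ is odd and

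$$
(\psi_i,\varphi_i)=\begin{cases}(\psi_+,\varphi_-),& i\text{ odd},\\(\psi_-,\varphi_+),& i\text{ even}.\end{cases}
$$

Put $\delta_i=\theta_{i-1}-\theta_i$. Raise $v_L$ at unit rate while holding all other magnitudes fixed, and denote rates by dots. For $L\ge3$, the vector $\boldsymbol f$ stays constant exactly when

$$
\begin{aligned}
w_{L,L-1}\dot\delta_L&=-\sin(\psi_L-\varphi_L),\\
w_{L-1,L-2}\dot\delta_{L-1}&=w_{L-1,L}\dot\delta_L+\sin(\psi_L-\varphi_{L-1}+\delta_L),\\
w_{i,i-1}\dot\delta_i&=w_{i,i+1}\dot\delta_{i+1}\qquad(1\le i\le L-2).
\end{aligned}\tag{4}
$$

For $L=1$, only the first equation is present.

**Lemma 3.** *Let $c_{i,j}\triangleq\cos(\psi_i-\varphi_j)$. At the no-load state $\boldsymbol v=\boldsymbol 1$, $\boldsymbol\theta=\boldsymbol 0$ of a line feeder with $L\ge3$,*

$$
\dot p_1=\frac{\cos\varphi_1\sin(\psi_2-\psi_1)}{c_{1,1}}\left(\prod_{i=2}^{L-2}\frac{c_{i+1,i}}{c_{i,i}}\right)\frac{\sin(\varphi_L-\varphi_{L-1})}{c_{L-1,L-1}\,c_{L,L}}. \tag{5}
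$$

*For every $L\ge1$, $\dot p_L=\cos\varphi_L/c_{L,L}$ at that state. On an alternating feeder with $L\ge3$,*

$$
\dot p_1=(\gamma^2-1)\gamma^{L-3}\,\dot p_L. \tag{6}
$$

*Proof.* At no load, $w_{i,i-1}=c_{i,i}$ and $w_{i,i+1}=c_{i+1,i}$. The first equation of (4) gives $\dot\delta_L=-\tan(\psi_L-\varphi_L)$. By (1), $\dot p_L=\cos\psi_L-\dot\delta_L\sin\psi_L=\cos\varphi_L/c_{L,L}$.

The second equation shows that $\dot\delta_{L-1}$ is the last factor in (5). The third shows that $\dot\delta_2$ is $\dot\delta_{L-1}$ times the middle factor, and that $\dot\delta_1=\dot\delta_2c_{2,1}/c_{1,1}$. Substituting into $\dot p_1=\dot\delta_2\sin\psi_2-\dot\delta_1\sin\psi_1$ gives (5).

On an alternating feeder, two consecutive terms of the product multiply to $\gamma^2$. Equation (6) then follows from (2). ∎

The growth persists over a finite range of loaded AC solutions.

**Lemma 4.** *There are constants $\epsilon',c>0$, independent of $L$, with the following property. Every alternating feeder has a smooth curve of admissible states, indexed by $|\xi|\le\xi_0\triangleq\epsilon'\gamma^{-L}$, on which:*

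1. *$v_L(\xi)=v_L(0)+\xi$, and all other magnitudes are constant;*
2. *every $p_i$ is negative, and $\sum_i|\delta_i|\le\tau/2$;*
3. *$dp_1/d\xi\ge c\gamma^L$.*

*Proof.* See Appendix A.

## IV. Estimation Limits

### A. Lower Bound for Arbitrary Sensors

**Theorem 1.** *For all $0\le m<n$, there is an admissible radial network with $n$ PQ buses for which the following hold.*

*(a) There is an admissible state, with every PQ bus consuming power, at which any $m$ linear functionals vanish on some nonzero consistent perturbation with $\|\Delta\boldsymbol p\|\ge c\gamma^\ell\|\Delta\boldsymbol v\|$.*

*(b) Any $m$ continuous real functions of the state agree on some two admissible AC states, each with every PQ bus consuming power, such that*

$$
\|\boldsymbol p-\boldsymbol p'\|\ge c,\qquad\|\boldsymbol v-\boldsymbol v'\|\le C\gamma^{-\ell}.
$$

*Proof.* Let $L>\ell-2$ be the largest odd integer not exceeding $\ell$. Attach $m+1$ alternating feeders of length $L$ to the slack. Attach each remaining bus to the slack as a feeder of length one, held at its state $\xi=0$.

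Lemma 4 gives a family of states indexed by $\boldsymbol\xi\in[-\xi_0,\xi_0]^{m+1}$. They are admissible because a simple path meets at most two feeders.

For (a), take the state $\boldsymbol\xi=\boldsymbol 0$. The tangent perturbation in direction $\boldsymbol\zeta\in\mathbb R^{m+1}$ is consistent, with $\|\Delta\boldsymbol v\|=\|\boldsymbol\zeta\|$ and $\|\Delta\boldsymbol p\|\ge c\gamma^L\|\boldsymbol\zeta\|$. Some $\boldsymbol\zeta\neq\boldsymbol0$ lies in the kernel of all $m$ functionals.

For (b), we use the standard argument for nonlinear widths [12]. By the Borsuk–Ulam theorem, a continuous map from the boundary of the cube to $\mathbb R^m$ takes the same value at some pair $\pm\boldsymbol\xi$. The corresponding states have $\|\boldsymbol v-\boldsymbol v'\|=2\xi_0\le C\gamma^{-\ell}$. Some coordinate of $\boldsymbol\xi$ equals $\pm\xi_0$. The injections at the first bus of that feeder differ by at least $2c\gamma^L\xi_0=2c\epsilon'$. ∎

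Thus magnitude errors of order $\gamma^{-\ell}$ force a constant error on every estimator, even if the $m$ added sensors are noiseless.

**Remark 1.** Many lines at the substation are not essential. For $\ell\ge2$, hang the $m+1$ feeders from distinct buses of one trunk, take $L$ to be the largest odd integer not exceeding $\ell-1$, and put the spare buses on the trunk. Perturb only the magnitudes at the feeder ends. Equations (4) are unchanged on each feeder, so the inequality in (a) holds at the no-load state of this network too.

### B. Matching Upper Bound for Arbitrary Topologies

A *forest* will mean a spanning forest in which every tree has a root, the slack is a root, and all arcs point toward the roots. Its weight $w(F)$ is the product of $w_{ij}$ over its arcs $i\to j$. A tree is *free* if it does not contain the slack. Let $\mathcal F_t$ be the set of forests with $t$ free trees, and let $Z_t>0$ be their total weight, for $0\le t\le n$.

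The all-minors matrix-tree theorem [13] states that $\det\mathbf W_{\mathcal N\setminus U}$ is the total weight $Z(U)$ of forests with root set $U\cup\{0\}$. Cramer's rule gives $G^{\mathcal N\setminus U}_{jj}=Z(U\cup\{j\})/Z(U)$. Hence

$$
\sum_{|U|=t}\frac{Z(U)}{Z_t}\operatorname{tr}\mathbf G^{\mathcal N\setminus U}=\frac{(t+1)Z_{t+1}}{Z_t}. \tag{7}
$$

To compare $Z_{t+1}$ with $Z_t$, fix for each nonempty $T\subseteq\mathcal N$ an *exit line* $(a,a')$ with $a\in T$ and $a'\notin T$. Let $F\in\mathcal F_{t+1}$ have a free tree $T$ with root $u$. To *merge* $T$, reverse the path from $a$ to $u$ and add the arc $a\to a'$. This maps $(F,T)$ to a pair $(F',a)$ with $F'\in\mathcal F_t$. The descendants of $a$ in $F'$, counting $a$ itself, are exactly the buses of $T$.

Write $\Gamma_s\triangleq(\kappa/w_0)\sum_{d=0}^{s-1}\gamma^d$, and let $N_s(F)$ be the number of free trees of size $s$.

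**Lemma 5.** *If $a$ has $s$ descendants in $F'$, the pairs $(F,T)$ that merge to $(F',a)$ satisfy $\sum w(F)\le\Gamma_sw(F')$. Consequently,*

$$
\sum_{F\in\mathcal F_{t+1}}w(F)N_s(F)\le\frac ns\,\Gamma_sZ_t. \tag{8}
$$

*Proof.* A preimage is determined by its old root $u$, which is a descendant of $a$. If $u$ is at tree distance $d$ from $a$, Lemma 2 gives $w(F)\le\kappa\gamma^dw(F')/w_0$. The $r$-th closest descendant is at distance at most $r-1$, which proves the first claim.

Distinct descendant sets of equal size are disjoint. Each $F'$ therefore has at most $n/s$ possible buses $a$, which gives (8). ∎

The sensors are spent in two stages. The first makes the trace proportional to the unspent budget. The second uses that budget to control every exit time.

**Lemma 6.** *For $0\le m<n$, there is a set $U$ of some size $t\le m$ with*

$$
\operatorname{tr}\mathbf G^{\mathcal N\setminus U}\le C(m+1-t)\gamma^\ell .
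$$

*Proof.* See Appendix B.

**Lemma 7.** *For every $A\subseteq\mathcal N$ and integer $b\ge0$, there is a set $V\subseteq A$ with $|V|\le b$ and*

$$
\|\boldsymbol h^{A\setminus V}\|\le\frac{16\operatorname{tr}\mathbf G^A}{b+1}.
$$

*Proof.* See Appendix C.

**Theorem 2.** *Under Assumptions 1 and 2, for all $0\le m<n$,*

$$
c\,\gamma^{n/(m+1)}\le\Lambda^\star(n,m)\le C\,\gamma^{n/(m+1)}. \tag{9}
$$

*Proof.* The lower bound is Theorem 1(a) applied to the functionals $\Delta\theta_i$, $i\in U$.

For the upper bound, take $U$ and $t$ from Lemma 6. Apply Lemma 7 with $A=\mathcal N\setminus U$ and $b=m-t$. Then $|U\cup V|\le m$ and $\|\boldsymbol h^{\mathcal N\setminus(U\cup V)}\|\le16C\gamma^\ell$. Lemma 1 completes the proof. ∎

**Remark 2.** For $m=0$, the upper bound also holds between any two admissible AC states of one network with the same $\mathbf K$:

$$
\|\boldsymbol p-\boldsymbol p'\|\le C\gamma^n\|\boldsymbol v-\boldsymbol v'\|.
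$$

Indeed, (3) holds for the difference of the states once the derivatives are averaged along the segment joining them. The averaged rates are at least $w_0$ and have the form

$$
y_{ij}\,\frac{v_j+v_j'}{2}\cos(\psi_{ij}-\varphi_i)\,e^{\eta_{ij}},\qquad
|\eta_{ij}|\le(|\theta_{ij}|+|\theta'_{ij}|)\tan\beta .
$$

Lemma 2 then holds with $2\tau$ in place of $\tau$, and the other steps are unchanged.

## V. Algorithms and Applications

### A. Number of Sensors

Solving (9) for $m$ gives the following.

**Corollary 1.** *Let $c,C$ be as in (9), and let $\bar\Lambda>C\gamma$. The least $m$ with $\Lambda^\star(n,m)\le\bar\Lambda$ satisfies*

$$
\frac{n\log\gamma}{\log(\bar\Lambda/c)}-1\le m\le\frac{n\log\gamma}{\log(\bar\Lambda/C)}.
$$

A large fixed tolerance thus needs $\Theta(n)$ sensors in the worst case. A tolerance equal to a fixed positive power of $n$ needs $\Theta(n/\log n)$.

### B. The Power Factor Bound

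The spread bound of [1] is

$$
\Delta k<\|\mathbf M^{-1}\|_2^{-1}\Big\|\frac{\partial\boldsymbol p}{\partial\boldsymbol\theta}\Big\|_2^{-1},\qquad
\mathbf M=k_{\max}\frac{\partial\boldsymbol p}{\partial\boldsymbol\theta}-\frac{\partial\boldsymbol q}{\partial\boldsymbol\theta}.
$$

On a line feeder at no load, $\mathbf M$ is a symmetric grounded Laplacian. The test vector $x_i=i$ shows that this bound permits only $\Delta k=O(n^{-2})$. If polynomial amplification is required, the spread can be widened to order $\log n/n$ and no further.

**Corollary 2.** *Keep the other parameters fixed, and restrict the $k_i$ to a subinterval $[k_{\min},k_{\min}+\Delta k_n]$ of their range, with $\Delta k_n>0$. Then $\Lambda^\star(n,0)$ is bounded by a polynomial in $n$ if and only if $\Delta k_n=O(\log n/n)$.*

*Proof.* Let $\gamma_n$ be given by (2) for the subinterval. Both $\log\gamma_n$ and $\gamma_n^2-1$ are $\Theta(\Delta k_n)$, and the constants $\kappa,w_0$ remain valid. By (7) and (8) with $t=0$,

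$$
\|\boldsymbol h^{\mathcal N}\|\le\operatorname{tr}\mathbf G^{\mathcal N}=Z_1/Z_0\le(\kappa/w_0)\,n^2\gamma_n^{\,n}.
$$

Combine this with Lemma 1, and apply (6) with the odd $L\in\{n-1,n\}$, attaching any spare bus to the slack. For $n\ge4$,

$$
c\,\Delta k_n\gamma_n^{\,n-4}\le\Lambda^\star(n,0)\le Cn^2\gamma_n^{\,n}.
$$

The right side is polynomial if $n\Delta k_n/\log n$ is bounded. Otherwise, the left side is superpolynomial along a subsequence. ∎

### C. Computing a Placement

Given $\mathbf W$, a placement satisfying the upper bound can be found with an expected polynomial number of arithmetic operations.

The number $Z_t$ is the coefficient of $z^t$ in $\det(\mathbf W+z\mathbf I)$. Choose $t\le m$ to minimize $(t+1)Z_{t+1}/((m+1-t)Z_t)$.

Next, condition the average in (7) on $U\supseteq U_0$, where $|U_0|=r$. It becomes $(t+1-r)a_{t+1-r}/a_{t-r}$, where $a_s$ is the coefficient of $z^s$ in $\det(\mathbf W_{\mathcal N\setminus U_0}+z\mathbf I)$. For $r<t$, this is a weighted average of its values at the one-bus extensions of $U_0$. Buses can therefore be added one at a time without increasing it.

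Finally, run the sampling procedure of Appendix C, accepting a sample when (13) holds with twice its right side. Each trial succeeds with probability at least $1/2$. Doubling the threshold in that proof changes the constant $16$ to $32$.

## VI. Case Studies

### A. Two Conductor Types

Take an alternating feeder with $r/x\in\{1/2,2\}$. The table evaluates the ratio $\dot p_1/\dot p_L$ in (6). It compares the errors in the first and last estimated injections when only the last voltage magnitude is misread.

| Power factors | Values of $k$ | $\gamma^2$ | $L=21$ | $L=51$ | $L=101$ |
|---|---|---|---|---|---|
| $0.97,\ 0.80$ | $1/4,\ 3/4$ | $15/11$ | $5.9$ | $6.2\times10^2$ | $1.4\times10^6$ |
| $1.00,\ 0.80$ | $0,\ 3/4$ | $20/11$ | $1.8\times10^2$ | $1.4\times10^6$ | $4.3\times10^{12}$ |

The matrix $\mathbf S_\dagger$ is invertible in every one of these cases.

### B. Random Feeders

Superpolynomial growth does not require exact alternation. On a line feeder with $L=n$, choose $\psi_i\in\{\psi_\pm\}$ and $\varphi_i\in\{\varphi_\pm\}$ by independent fair signs $s_i$ and $s_i'$. On these four values, $\log\cos(\psi-\varphi)$ is a function of $\psi$, plus a function of $\varphi$, plus $\frac12ss'\log\gamma$. The logarithm of the product in (5) is therefore

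$$
O(1)+\log\gamma\sum_{i=2}^{n-2}\tfrac12s_i'(s_{i+1}-s_i).
$$

The summands are independent and identically distributed, with mean zero and variance $1/2$. Independently of them, both outer factors in (5) are nonzero with probability $1/4$. By the central limit theorem, $\|\mathbf S_\dagger^{-1}\|\ge c\gamma^{\sqrt n}$ at no load with probability bounded away from zero as $n\to\infty$. This is the mechanism of Sinai's random walk [14].

## VII. Limitations and Future Work

The model excludes shunts and coupling between phases. If the path condition in Assumption 2 is dropped, the same proof gives the upper bound with $\gamma e^{2\bar\theta\tan\beta}$ in place of $\gamma$. We do not claim that this larger base is sharp.

For $m\ge1$, the upper bound is first-order, and the placement depends on the power factors and the operating point. We do not know whether one placement can achieve (9) for all of them on a meshed network. Sensors are counted as scalars, so a PMU that also reports line currents counts several times.

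The constants are not optimized and deteriorate as $\gamma\to1$. Since (9) is a worst case, a particular feeder may need far fewer sensors.

## VIII. Discussion

The spread of the power factors does not cause exponential amplification by itself. By (2), it acts through its product with the spread of the impedance angles. Narrowing either range reduces the exponent. This supports the power factor control suggested in [1], and it identifies uniform conductors as a second remedy.

Theorem 1 allows arbitrary scalar measurements, while Theorem 2 uses only voltage angles. In the worst case, no other type of first-order scalar measurement improves on angle sensors by more than a constant factor in amplification.

## IX. Conclusion

Known power factors can make the injections unique while leaving them exponentially sensitive to voltage errors. Under Assumptions 1 and 2, the worst-case first-order amplification with $m$ angle sensors is $\Theta(\gamma^{n/(m+1)})$. Radial networks with two conductor types and two power factors attain this rate, and no meshed network exceeds it.

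## Appendix: Proofs of Lemmas

### A. Proof of Lemma 4

*Uniform estimates.* Let $\sigma\triangleq\max_i|v_i-1|+\sum_i|\delta_i|$, and suppose that $\sigma$ is small. All implied constants below are independent of $L$.

By (4), $\dot\delta_L$ and $\dot\delta_{L-1}$ are within $O(\sigma)$ of their no-load values. For $i\le L-2$,

$$
\dot\delta_i=\dot\delta_{L-1}\prod_{r=i}^{L-2}\frac{v_{r+1}\cos(\psi_{r+1}-\varphi_r+\delta_{r+1})}{v_{r-1}\cos(\psi_r-\varphi_r-\delta_r)}.
$$

The magnitudes telescope, leaving at most four factors. The angles change the logarithm of the product by $O(\sum_r|\delta_r|)$. The product is thus $1+O(\sigma)$ times its no-load value, which is $\Theta(\gamma^{L-i})$.

By (1), each $\dot p_i$ is a linear combination of the adjacent $\dot\delta$ and $\dot v$ terms. Its coefficients are bounded and lie within $O(\sigma)$ of their no-load values. Hence $\dot p_1$ is within $O(\sigma\gamma^L)$ of its no-load value, which is at least $c\gamma^L$ by Lemma 3. This includes the case $L=1$.

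There is therefore a constant $0<\sigma_0\le\min\{0.1,\bar\theta,\tau/2\}$ such that $\sigma\le\sigma_0$ implies

$$
|\dot\delta_i|+|\dot p_i|\le C\gamma^{L-i},\qquad\dot p_1\ge c\gamma^L. \tag{10}
$$

*A loaded state.* Set the phasor at bus $L$ to $1$ and sweep toward bus $0$. Let bus $i$ draw the current $\epsilon i^{-3}e^{\imath(\theta_i-\varphi_i)}$, and obtain the phasor at bus $i-1$ from Kirchhoff's and Ohm's laws. The moduli of the phasor drops sum to at most $\epsilon\sum_ii^{-2}\le2\epsilon$.

Divide all phasors by the one at bus $0$, which preserves the power factors. For a small constant $\epsilon$, the resulting state has $\boldsymbol f=\boldsymbol0$, $\sigma\le\sigma_0/2$, and $-p_i\ge c\epsilon i^{-3}$.

*The curve.* Solve the differential equations (4) from this state, with $v_L=v_L(0)+\xi$. They preserve $\boldsymbol f=\boldsymbol 0$. While $\sigma\le\sigma_0$ and $|\xi|\le\epsilon'\gamma^{-L}$, (10) shows that $\sigma$ changes by at most $C\epsilon'$ and $p_i$ changes by at most $C\epsilon'\gamma^{-i}$.

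The sequence $i^3\gamma^{-i}$ is bounded. A small enough constant $\epsilon'$ therefore keeps $\sigma<\sigma_0$ and every $p_i<0$. The solution extends to the whole interval and has the three stated properties. ∎

### B. Proof of Lemma 6

Put $\lambda=\ell+3$. Let $n_0(F)$ be the number of PQ buses in the slack tree of $F$. Summing over free trees, define the *deficit* and the *excess*

$$
D(F)=\sum_T(\lambda-|T|)_+,\qquad X(F)=n_0(F)+\sum_T(|T|-\lambda)_+ .
$$

Let $D_t,X_t$ be their means over $\mathcal F_t$ with probabilities $w(F)/Z_t$. Counting buses gives

$$
X_t=n-t\lambda+D_t. \tag{11}
$$

We first show that, for $0\le t<n$,

$$
D_{t+1}Z_{t+1}\le C\gamma^\ell\Big(\frac{X_t}{\ell}+\frac{n}{\ell^2}\Big)Z_t. \tag{12}
$$

Call a free tree *small* if it has fewer than $2\lambda/3$ buses. Call it *exceptional* if it is small or its exit line ends in a small free tree. Call it *regular* otherwise.

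*Regular trees.* After merging, a regular tree lies in the slack tree of $F'$ or in a free tree of size at least $4\lambda/3$. Such trees contain at most $4X(F')$ PQ buses in total. Descendant sets of equal size are disjoint. For each size $s\ge2\lambda/3$, there are thus at most $4X(F')/s\le6X(F')/\lambda$ possible buses $a$.

By Lemma 5 and $\Gamma_s\le C\gamma^s$, regular trees contribute to $D_{t+1}Z_{t+1}$ at most

$$
\frac{6X_tZ_t}{\lambda}\sum_{1\le s<\lambda}(\lambda-s)\Gamma_s\le C\gamma^\ell\,\frac{X_tZ_t}{\ell}.
$$

*Exceptional trees.* By Assumption 1, a PQ bus meets at most $Y$ lines. A small tree of size $s$ therefore accounts for at most $1+Ys\le2Ys$ exceptional trees, each with deficit at most $\lambda$. By (8), their contribution is at most

$$
2Y\lambda\,nZ_t\sum_{1\le s<2\lambda/3}\Gamma_s\le Cn\lambda\gamma^{2\lambda/3}Z_t\le C\gamma^\ell\,\frac{nZ_t}{\ell^2}.
$$

The last step holds because $\lambda^3\gamma^{-\lambda/3}$ is bounded. This proves (12).

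*Choice of $t$.* Let $t\ge0$ be the least index with $D_{t+1}>t+1$. By (11), $D_{m+1}\ge(m+1)\lambda-n=3(m+1)$, so $t$ exists and $t\le m$. Minimality and $D_0=0$ give $D_t\le t$. Hence

$$
0\le X_t\le n-t(\ell+2).
$$

It follows that $X_t/\ell\le m+1-t$ and $t\le n/(\ell+2)$. Since $\ell\ge1$, the latter gives

$$
m+1-t\ge\frac n\ell-\frac n{\ell+2}\ge\frac{2n}{3\ell^2}.
$$

Substituting into (12) yields

$$
(t+1)Z_{t+1}<D_{t+1}Z_{t+1}\le C(m+1-t)\gamma^\ell Z_t.
$$

By (7), some $U$ of size $t$ has the required trace. ∎

### C. Proof of Lemma 7

We use induction on $|A|$. The case $A=\emptyset$ is trivial. Otherwise, put $g_j=G^A_{jj}$, $R=\sum_{j\in A}g_j$, $b_1=\lceil b/2\rceil$, and $b_2=\lfloor b/2\rfloor$. Both $b_1+1$ and $b_2+1$ are at least $(b+1)/2$.

Form $V_1$ by drawing $b_1$ buses independently, choosing $j$ with probability $g_j/R$. Independently, run the chain from $i\in A$ until it leaves $A$. Let $j_1,j_2,\dots$ be the distinct buses of $A$ that it visits, in order. Put $x_0=0$ and $x_r=(g_{j_1}+\dots+g_{j_r})/R$.

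The chain spends time at $j_r$ before hitting $V_1$ only if $V_1$ misses $j_1,\dots,j_r$. Given the trajectory, this has probability $(1-x_r)^{b_1}$. Given the trajectory up to its first visit to $j_r$, the expected total time at $j_r$ before leaving $A$ is $g_{j_r}=R(x_r-x_{r-1})$. Therefore

$$
\mathbb E\,h_i^{A\setminus V_1}\le R\,\mathbb E\sum_r(x_r-x_{r-1})(1-x_r)^{b_1}\le R\int_0^1(1-x)^{b_1}dx\le\frac{2R}{b+1}.
$$

Fix a realization of $V_1$ for which

$$
\sum_{i\in A}g_ih_i^{A\setminus V_1}\le\frac{2R^2}{b+1}. \tag{13}
$$

Let $B=\{i\in A:h_i^{A\setminus V_1}>8R/(b+1)\}$. By (13), $\sum_{i\in B}g_i\le R/4$. Hence $B\ne A$, and monotonicity gives $\operatorname{tr}\mathbf G^B\le R/4$. By induction, there is a set $V_2\subseteq B$ with $|V_2|\le b_2$ and

$$
\|\boldsymbol h^{B\setminus V_2}\|\le\frac{4R}{b_2+1}\le\frac{8R}{b+1}.
$$

Take $V=V_1\cup V_2$. From any starting bus, the chain leaves $B\setminus V_2$ in expected time at most $8R/(b+1)$. At that moment it has either left $A\setminus V$ or is at a bus outside $B$. In the second case, it leaves $A\setminus V_1$, and hence $A\setminus V$, in further expected time at most $8R/(b+1)$. The total is at most $16R/(b+1)$. ∎
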